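# Online Planning Against a Deterministic Agent with Observed Actions: PAC Lower Bounds Beyond the Size of Its Policy Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online planners in multiagent settings use repeated interactions to select a model of another agent. We ask how many interactions a PAC guarantee needs in a seemingly benign case: the domain is known, the other agent follows a deterministic policy tree, and all of its actions are observed. The tree has fewer than $|\Omega_j|^T$ nodes. Nevertheless, for fixed $|A_j|,|\Omega_j|\ge2$, long horizons $T$, and $2^{-T}\le\epsilon\le1/64$, we construct domains in which every algorithm needs
$$\big(|\Omega_j|\cdot\min\{|A_j|,\sqrt{|\Omega_j|}\}\big)^T\big/\big(\mathrm{poly}(T)\,\epsilon^2\big)$$
interactions to plan within $\epsilon$, or to estimate the optimal value within $\epsilon$. These domains have $2^{O(T)}$ states and $2^{O(T)}$ actions for the planner. When $|A_j|^2\le|\Omega_j|$, the bound is matched up to $\mathrm{poly}(T)$ by an algorithm that observes its rewards but need not observe the other agent's actions.

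**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Algorithms, Theory

**Keywords:** online planning; opponent models; sample complexity; lower bounds

## 1. INTRODUCTION

An agent $i$ that repeatedly meets an agent $j$ with fixed behavior can use the encounters to improve its model of $j$. Chen, Doshi and Zeng [6] develop this idea for interactive dynamic influence diagrams (I-DIDs) [7]. Their algorithm, OPIAM, infers $j$'s most probable paths and admits a candidate model whose per-step action frequencies fit them. Its PAC analysis bounds the error in value by a multiple of the measured misfit plus a sampling term. In the form derived in their appendix, the sampling term is small after polynomially many interactions.

How far could such a guarantee be taken with better inference, a finer measure of fit, or a larger model space? We remove the first difficulty entirely by showing $i$ every action of $j$, and we place no restriction on the algorithm.

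One might expect the cost to be at most about the number of nodes in $j$'s policy tree, because each node holds one action and that action is displayed at every visit. This is correct if $i$ also learns which node was visited. We show that it otherwise fails by an exponential factor. For fixed $|A_j|,|\Omega_j|\ge2$, large $T$ and $2^{-T}\le\epsilon\le1/64$, our contributions are as follows:

1. We construct domains with observed actions in which planning and value estimation each need $(|\Omega_j|\min\{|A_j|,\sqrt{|\Omega_j|}\})^T/(T^{31}\epsilon^2)$ interactions. If $|A_j|^2\ge|\Omega_j|$, this is essentially the size of the tree to the power $3/2$. The candidate models are deterministic and differ only in their initial beliefs.
2. The bound is tight up to $\mathrm{poly}(T)$ when $|A_j|^2\le|\Omega_j|$. For domains with observed rewards and $\log(|A_i||\Omega_i|)=\mathrm{poly}(T)$, the worst-case cost is then $(|A_j||\Omega_j|)^T/\epsilon^2$. It is the same whether $j$ is deterministic or randomized, and whether its actions are observed or hidden.
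3. The hard domains have $2^{O(T)}$ states and actions for $i$. For $\epsilon=1/64$, a constant number of actions suffices at an arbitrarily small loss in the exponent.

## 2. BACKGROUND: PAC ONLINE PLANNING

### 2.1 Representation

A *domain* has finite sets of states $S$, actions $A_i,A_j$ and observations $\Omega_i,\Omega_j$. Agent $i$ knows its initial distribution and its transition and observation functions. An *interaction* lasts $T$ steps. At each step both agents act, the state changes, and each agent receives an observation.

Rewards are observed: $i$'s total reward is a known function of its own action-observation sequence, with values in $[0,1]$. A domain is *monitored* if $i$'s observation always includes the action that $j$ just took.

Write $a=|A_j|$ and $\omega=|\Omega_j|$. A *policy tree* $m$ assigns an action to every sequence of fewer than $T$ observations of $j$. Agent $j$ follows the same tree, from a known set $\mathcal M$, in every interaction. Let $V^\pi(m)$ be the expected reward of $i$'s policy $\pi$, and let $V^*(m)=\max_\pi V^\pi(m)$.

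### 2.2 Guarantees

**DEFINITION 1 (PLANNER AND ESTIMATOR).** *Consider an adaptive, randomized algorithm that interacts with $j$ at most $N$ times. It is an $\epsilon$-planner if, for every $m\in\mathcal M$, it outputs $\pi$ with $V^\pi(m)\ge V^*(m)-\epsilon$ with probability at least $2/3$. It is an $\epsilon$-estimator if it instead outputs a number within $\epsilon$ of $V^*(m)$ with that probability.*

The error analyzed in [6] is a difference of optimal values, so it concerns estimation. Per-step action frequencies alone cannot control it.

**EXAMPLE 1.** *Let $T=2$ and let the state be a fair bit, which $j$ observes after the first step. Agent $i$ earns 1 if $j$'s second action equals the state. One tree copies the bit and another flips it. Their action frequencies are identical, while their values are 1 and 0.*

Thus Proposition 1 of [6] does not hold when its prediction error is measured on these frequencies, as it is in the proof of Proposition 2 there. Our lower bound applies to every possible repair.

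For comparison, suppose that $j$'s observations were disclosed along with its actions. Following R-max [2], agent $i$ can play any policy that reaches an unseen node with probability above $\epsilon/2$, for as long as one exists. This takes at most $2\omega^T/\epsilon$ interactions in expectation, and all values are then known within $\epsilon/2$.

## 3. A HARD DOMAIN WITH OBSERVED ACTIONS

Fix $a,\omega\ge2$ and identify $A_j$ with $\mathbb Z_a$. Throughout, $T$ is sufficiently large and $2^{-T}\le\epsilon\le1/64$. Asymptotic notation refers to $T\to\infty$, with constants depending only on $a$ and $\omega$.

### 3.1 Construction Outline

Agent $j$ privately observes one of $X$ strings. Its actions spell out one of $R$ *contexts*, each produced by a hidden cell of $s\approx X/R$ strings. After seeing the context, $i$ must guess the cell and a sign pattern on it. This gives $R$ search problems, each of dimension about $X$, although the whole tree has only $O(X)$ nodes.

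The problems are not independent. Since $j$ acts before it has seen the whole string, contexts with a common prefix have related cells. Agent $i$ might pool weak evidence from many contexts, learn the top of the tree, and work downward. To prevent this, $j$'s tree also stores a random *mask* that perturbs the mean rewards. The mask is fixed across interactions, so repeating a guess does not average it out.

### 3.2 Codebooks

Put $H=T-4$ and $X=\omega^H$. Let $\tau$ be the largest integer with $\tau\le H-5$ and $a^{2\tau}\le X$. Set
$$R=a^\tau,\qquad t_0=H-\tau,\qquad N=\Big\lfloor\frac{XR}{T^{30}\epsilon^2}\Big\rfloor,\qquad K=TN .$$
Then $R=\Omega(\min\{a,\sqrt\omega\}^T)$ and $N,K\le 2^{O(T)}$.

Let $n_0=\omega^{t_0}$ and $n_t=\lfloor\omega n_{t-1}/a\rfloor$ for $1\le t\le\tau$, except that the last number, $s=n_\tau$, is further rounded down to a power of two.

**DEFINITION 2 (LAYOUT AND CODEBOOK).** *A layout consists of cells $C_u\subseteq\Omega_j^{t_0+t}$ of size $n_t$, one for each $u\in\mathbb Z_a^t$ and $0\le t\le\tau$. The $a$ child cells of $C_u$ are disjoint sets of one-symbol extensions of strings in $C_u$. A codebook is a layout together with $s$ orthonormal vectors in $\mathbb R^X$ for each final cell $C_p$, $p\in\mathbb Z_a^\tau$. These vectors equal $\pm s^{-1/2}$ on $C_p$ and vanish elsewhere.*

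We use $K$ codebooks. An *arm* is a triple $b=(c,p,z)$, and $\phi_b$ denotes vector $z$ of cell $p$ in codebook $c$. Let $k=\lfloor s/T^2\rfloor$.

**LEMMA 1.** *We have $X/4\le Rs\le X$ and $X\le16s^2$. There are $K$ codebooks and a matrix $\Gamma\in\mathbb R^{k\times X}$ such that:*

*(i) $\langle\phi_b,\phi_{b'}\rangle^2\le16T^5/X$ for arms from different codebooks;*

*(ii) every entry of every $\Gamma\phi_b$ lies in $[-T,T]$;*

*(iii) $\sqrt k\,\|f\|_2\le\|\Gamma f\|_2+T\|w\|_1$ whenever $f=\sum_bw_b\phi_b$.*

Fix these objects and any one *reference layout*. In each final cell of the reference layout, label $kT^2$ distinct strings by the pairs $(l,d)\in[k]\times[T^2]$.

### 3.3 Domain and Models

Before its last action, $j$ observes in order a *mode* (signal or mask), a string $x\in\Omega_j^H$, a *pad* in $\{\pm1\}$ and a *coin* in $\{\pm1\}$. These are uniform, independent, and unaffected by actions. Binary observations and actions are encoded by two fixed symbols.

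For $1\le t\le\tau$, call $j$'s action just after observing $x_{t_0+t}$ its announcement $y_t$. The string $y$ is the context. The action at step $T-1$ is a flag, *live* or *dead*. The last action is a sign, and its product with the pad is the *message*. In all our models, $j$ plays 0 at the other steps.

Agent $i$'s only relevant decision is an arm $b$, chosen at step $T$. It then observes a reward in $\{0,1\}$, which is 1 with probability
$$\tfrac12\,(1+64\epsilon\cdot\text{weight}\cdot\text{message}).$$
For a live flag, the weight is $\sqrt s\,\phi_b(x)$ in signal mode, and $2^{-d}(\Gamma\phi_b)_l/T$ in mask mode if $x$ has label $(l,d)$. In all other cases it is 0. Agent $i$ observes only $j$'s actions and the reward. A state that records the history implements this with $|S|\le2^{O(T)}$.

**DEFINITION 3 (PLANTED AND NULL MODELS).** *A planted model consists of:*

- *a codebook $c$;*
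- *a shift $\kappa_v\in\mathbb Z_a$ for every string $v$ over $\mathbb Z_a$ of length less than $\tau$;*
- *for every context $y$, an index $z_y\in[s]$, a sign $\chi_y$, and digits $\xi_{y,l,d}\in\{\pm1\}$.*

*Define $p(y)_t=y_t-\kappa_{y_{<t}}$ and $\theta_y=\chi_y\phi_{c,p(y),z_y}$.*

*In signal mode, $j$ follows $x$ down the layout of $c$. On entering $C_{p_1\dots p_t}$, it announces $y_t=p_t+\kappa_{y_{<t}}$. If $x$ reaches a final cell, $j$ flags live and sends the message $\sqrt s\,\theta_y(x)$. If $x$ leaves the layout, $j$ announces 0 from then on, flags dead, and sends the coin.*

*In mask mode, $j$ does the same with the reference layout and zero shifts. Its live message is $\xi_{y,l,d}$ if $x$ has label $(l,d)$, and the coin otherwise.*

*A null model consists of digits alone. It behaves as above in mask mode. In signal mode it uses the reference layout and zero shifts, and sends the coin. For null models, set $\theta_y=0$.*

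Let $\mathcal M$ consist of all planted and null models. Each is a deterministic policy tree.

They are also intentional models that differ only in their initial beliefs. To see this, add a hidden static variable $(\nu,\alpha)$ that affects only $j$'s reward: $j$ earns 1 for playing $\alpha$ when its observation sequence is $\nu$. If $j$ believes this variable to be uniform on the pairs $(\nu,m(\nu))$, then $m$ is its unique optimal tree.

In every model and mode, $j$ stays in the layout through level $t$ and announces a given $y_{\le t}$ with probability $n_t/\omega^{t_0+t}$. Hence the play seen before step $T$ has the same law in all models and is independent of the mode. Each live context has probability $s/X$, and given the context and mode, $x$ is uniform on the corresponding cell. The pad makes $j$'s last action uniform and independent of everything else that $i$ sees.

An interaction therefore amounts to drawing a context and choosing an arm. Dead interactions are uninformative. In a live context $y$, the reward $r$ satisfies
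$$\mathbb E[2r-1]=32\epsilon\Big(\langle\phi_b,\theta_y\rangle+\frac{\langle\Gamma\phi_b,\xi_y\rangle}{sT}\Big),\qquad \xi_{y,l}=\sum_d2^{-d}\xi_{y,l,d}.\tag{1}$$
The second term in parentheses has absolute value at most $k/s\le T^{-2}$.

## 4. INDISTINGUISHABILITY AND PAC BOUNDS

We draw the model at random. Shifts, indices and signs are independent and uniform. Independently, draw a standard Gaussian vector $G_y\in\mathbb R^k$ for each context, and choose the digits so that $\xi_{y,l}$ is as close as possible to $G_{y,l}/T$.

Let $\sigma=32T\epsilon$. In the *Gaussian game*, choosing $b$ in a live context $y$ returns
$$Y=\sigma\langle\phi_b,\theta_y\rangle+\frac{\sigma}{sT^2}\langle\Gamma\phi_b,G_y\rangle+\mathcal N(0,1).\tag{2}$$
We will show that this game can simulate the domain. Integrating out the masks turns it into the following simpler experiment.

**DEFINITION 4 (FLAT SCHEME).** *A scheme runs for $N$ rounds. In round $n$ it uses its past observations and an independent random seed to choose a context $y^{(n)}$ and a vector $g_n$. It then observes $\langle g_n,\theta_{y^{(n)}}\rangle$ plus fresh standard Gaussian noise. Put $J_y=\sum_{n:\,y^{(n)}=y}g_ng_n^\top$. The scheme is flat for $c$ if, on every run and for every $y$,*
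$$J_y\preceq sT^7I\qquad\text{and}\qquad\phi^\top J_y\phi\le T^{-22}\ \text{ for all vectors }\phi\text{ of codebook }c.$$

**LEMMA 2.** *Halt an $N$-round algorithm for the Gaussian game just before it uses an arm of codebook $c$ or exceeds $L=2N/R$ rounds in one live context. Its transcript can be generated by a scheme that is flat for $c$ and does not depend on $\theta$.*

The next lemma controls adaptivity. Its vectors $g_n$ may depend on the martingale in any way.

**LEMMA 3.** *Let $M_0=0,M_1,\dots,M_N$ be a martingale in $\mathbb R^d$ with coordinates bounded by $\delta$ in absolute value. Let $g_n$ be random vectors with $\sum_ng_ng_n^\top\preceq\lambda I$. For $q\ge2$,*
$$\Big\|\sum_n\langle g_n,M_n\rangle^2\Big\|_{L^{q/2}}\le\lambda d\,q^2\delta^2(1+\log_2N)^2 .$$

**LEMMA 4.** *For a scheme that is flat for $c$, the transcripts under a random planted $\theta$ with codebook $c$ and under $\theta=0$ have total variation distance $o(1)$, uniformly over $c$ and the scheme.*

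Lemmas 1–4 lead to our main result. All proofs are in the Appendix.

**PROPOSITION 1 (LOWER BOUND).** *Fix $|A_j|=a\ge2$ and $|\Omega_j|=\omega\ge2$. For all sufficiently large $T$ and all $2^{-T}\le\epsilon\le1/64$, there are a monitored domain with $|\Omega_i|=2a$ and $|S|,|A_i|\le2^{O(T)}$, and a set $\mathcal M$ of deterministic policy trees, for which every $\epsilon$-planner and every $\epsilon$-estimator needs more than*
$$\frac{(\omega\min\{a,\sqrt\omega\})^T}{T^{31}\,\epsilon^2}$$
*interactions.*

**COROLLARY 1.** *Fix also $0<\eta<1$, and let $\epsilon=1/64$. For large $T$, a lower bound of $(\omega\min\{a,\sqrt\omega\})^{(1-\eta)T}$ holds with $|A_i|$ depending only on $a$, $\omega$ and $\eta$.*

To assess tightness, we give an upper bound assembled from standard tools of experimental design. It makes no claim of computational efficiency.

**PROPOSITION 2 (UPPER BOUND).** *Let $\Lambda=T\ln(3|A_i||\Omega_i|)$ and $0<\epsilon\le1$. In any domain with observed rewards, monitored or not, there are an $\epsilon$-planner and an $\epsilon$-estimator that use $O\big((a\omega)^T\Lambda(\epsilon^{-2}+\log\Lambda)\big)$ interactions. This holds even if $j$'s fixed policy is randomized.*

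When $a^2\le\omega$, the two propositions agree up to $\mathrm{poly}(T)$. At constant $\epsilon$, hiding $j$'s observations raises the worst-case cost from $O(\omega^T)$ to about $(a\omega)^T$. Hiding its actions as well, and letting it randomize, adds at most a polynomial factor.

## 5. RELATED WORK

The closest lower bound that we know is due to Liu, Wang and Jin [14]. They prove regret $\Omega(\min\{N,2^T\})$ against a fixed history-dependent opponent whose actions are observed. Their game has constant size, which ours does not. However, their bound does not exceed the number of histories on which the opponent's policy is defined. Proposition 1 exceeds the size of a deterministic tree by an exponential factor and, for $a^2\le\omega$, identifies the exact exponential rate.

Bai et al. [1] and Fiegel et al. [8] give nearly tight bounds for unknown extensive-form games in terms of the learners' own information sets and actions. For a known game and a fixed opponent, Nguyen, Seo and Wang [15] prove asymptotic guarantees for likelihood-based estimation. Guo [9] obtains local rates for individual action probabilities when private cards are censored. Value estimation in linear contextual bandits is studied by Kong, Valiant and Brunskill [11], who also prove lower bounds against adaptive algorithms, and by Lee et al. [12].

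Our proofs borrow several ideas. The codebooks are a randomized, tree-structured version of Wocjan and Beth's mutually unbiased bases [17]. Lemma 1(iii) is a Gelfand-width estimate, which we take from [13]. Lemma 3 uses the Rademacher–Menshov dyadic decomposition. Treating a mixture's likelihood ratio as a martingale under adaptive measurements is familiar from quantum state certification [5]. Proposition 2 combines the sequence form [16] with optimal design [10] and robust estimation in the manner of [4].

## 6. CONCLUDING REMARKS

No choice of model space, replacement rule or measure of fit yields a domain-independent PAC guarantee after polynomially many interactions. Even a number nearly linear in the size of a deterministic agent's policy tree is insufficient, although every action is observed. Better guarantees must use structure in the domain or the candidate models.

Our lower bound is asymptotic, and its unoptimized factor $T^{31}$ makes it uninformative at the horizons of current benchmarks. We have not determined the rate when $a^2>\omega$. For example, when $a=\omega$, it lies between $\omega^{3T/2}$ and $\omega^{2T}$. Whether the lower bound persists with a constant number of states also remains open.

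## APPENDIX

**PROOF OF LEMMA 1.** *Sizes.* Let $o_t=\omega^{t_0+t}/a^{2t}$. This sequence is geometric, with $o_0\ge1$ and $o_\tau=X/R^2\ge1$, so every $o_t\ge1$. Hence $\bar n_t:=\omega^{t_0+t}/a^t\ge2^{(5+t)/2}$. Before the last rounding,
$$n_t/\bar n_t\ge n_{t-1}/\bar n_{t-1}-1/\bar n_t .$$
Since $\sum_{t\ge1}2^{-(5+t)/2}<1/2$ and the last rounding loses at most a factor of 2, we get $X/(4R)\le s\le X/R$. As $R\le\sqrt X$, also $X\le16s^2$.

*Part (i).* Choose the layouts independently, selecting the children of each cell uniformly at random. On each final cell, take the rows of a normalized Hadamard matrix and multiply each coordinate by an independent random sign.

Fix a final cell in each of two codebooks, and let $I_t$ be the size of the intersection of their ancestors at level $t$. Given level $t-1$, these ancestors are independent uniform subsets, of density at most $1/a$, of their parents' extensions. Any $r$ of the $\omega I_{t-1}$ common extensions therefore lie in both with probability at most $a^{-2r}$. Expanding $(1+(e^u-1))^{I_t}$ binomially gives, for $0\le u\le1$,
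$$\mathbb E[e^{uI_t}\mid\text{level }t-1]\le\Big(1+\frac{e^u-1}{a^2}\Big)^{\omega I_{t-1}}\le\exp\Big(\frac{\omega}{a^2}u(1+u)I_{t-1}\Big).$$
For $u_t=1/((t+1)o_t)$ we have
$$\frac{\omega}{a^2}u_t(1+u_t)\le\frac{t+2}{(t+1)^2o_{t-1}}\le u_{t-1}.$$
Thus $\mathbb Ee^{u_\tau I_\tau}\le e^{u_0I_0}=e$, and $I_\tau\le T^3X/R^2$ except with probability $e^{1-T^2}$.

Given the layouts, $s\langle\phi_b,\phi_{b'}\rangle$ is a sum of $I_\tau$ independent signs. Its square exceeds $T^2I_\tau$ with probability at most $2e^{-T^2/2}$. A union bound over the $2^{O(T)}$ pairs gives $\langle\phi_b,\phi_{b'}\rangle^2\le T^5X/(Rs)^2\le16T^5/X$ with high probability.

*Parts (ii) and (iii).* Let $\Gamma$ have independent standard Gaussian entries. Part (ii) holds with probability $1-o(1)$ by a union bound. Theorem 1.1 of [13], whose Gaussian case is due to Schechtman, states that for every bounded set $U$,
$$\mathbb E\sup_{f\in U}\big|\|\Gamma f\|_2-\sqrt k\|f\|_2\big|\le C\,\mathbb E\sup_{f\in U}|\langle g,f\rangle|,$$
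where $g$ is standard Gaussian and $C$ is an absolute constant. Take $U=\mathrm{conv}\{\pm\phi_b\}$. There are $2^{O(T)}$ arms, so the right side is $O(\sqrt T)$. By Markov's inequality, the supremum on the left is at most $T$ with probability $1-o(1)$. Homogeneity gives (iii). □

**PROOF OF LEMMA 2.** Include the random contexts in the seed. Fix $y$, and let $\Phi$ have as its rows the at most $L$ vectors $\phi_b$ used in that context, in order. Put
$$\Sigma=I+\frac{\sigma^2}{s^2T^4}\Phi\Gamma^\top\Gamma\Phi^\top .$$
Arm choices depend only on the seed and past observations. After integrating out the masks, the density of the observations given $\theta$ and the seed is therefore the product over contexts of the $\mathcal N(\sigma\Phi\theta_y,\Sigma)$ densities, with $\Phi$ evaluated along the transcript.

Write $\Sigma=UU^\top$ for the lower triangular Cholesky factorization. Row $r$ of $U^{-1}$ depends only on the first $r$ arms. So the observation vector $Y$ can be transformed online, and invertibly, into $U^{-1}Y$. Given $\theta$ and the past, the $r$th transformed observation is $\mathcal N(\langle g,\theta_y\rangle,1)$, where $g$ is row $r$ of $\sigma U^{-1}\Phi$. Use $g=0$ in dead rounds and after halting. This defines a scheme with $J_y=\sigma^2\Phi^\top\Sigma^{-1}\Phi$.

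Note that $\sigma^2L\le2^{11}XT^{-28}$. Since $\Sigma\succeq I$, Lemma 1(i) gives, for $\phi$ in codebook $c$,
$$\phi^\top J_y\phi\le\sigma^2L\cdot16T^5/X\le2^{15}T^{-23}\le T^{-22}.$$
For any vector $w$, Lemma 1(iii) and $\|w\|_1^2\le L\|w\|_2^2$ give
$$\sigma^2\|\Phi^\top w\|_2^2\le\frac{2\sigma^2}{k}\|\Gamma\Phi^\top w\|_2^2+\frac{2\sigma^2T^2L}{k}\|w\|_2^2\le\max\Big\{\frac{2s^2T^4}{k},\frac{2\sigma^2T^2L}{k}\Big\}\,w^\top\Sigma w .$$
Because $k\ge s/(2T^2)$ and $X\le16s^2$, the maximum is at most $sT^7$. Hence $\|J_y\|=\|\sigma^2\Sigma^{-1/2}\Phi\Phi^\top\Sigma^{-1/2}\|\le sT^7$. □

**PROOF OF LEMMA 3.** Let $\ell=1+\lfloor\log_2N\rfloor$. For a dyadic interval $I\subseteq(0,N]$, let $\Delta_I$ be the increment of $M$ over $I$. Each $M_n$ is a sum of at most $\ell$ distinct such increments. By Cauchy–Schwarz,
$$\sum_n\langle g_n,M_n\rangle^2\le\ell\sum_I\sum_n\langle g_n,\Delta_I\rangle^2\le\ell\lambda\sum_I\|\Delta_I\|_2^2 .$$
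Burkholder's inequality [3] states that a real martingale $f$ with $f_0=0$ satisfies
$$\Big\|\Big(\sum_{r\le n}(f_r-f_{r-1})^2\Big)^{1/2}\Big\|_{L^q}\le(q-1)\|f_n\|_{L^q}\qquad(q\ge2).$$
Apply it to each of the $d$ coordinates, sampled at each of the $\ell$ dyadic spacings. Each resulting sum of squares has $L^{q/2}$ norm at most $q^2\delta^2$. The triangle inequality completes the proof. □

**PROOF OF LEMMA 4.** Work under $\theta=0$. Realize observation $n$ as $B(n)-B(n-1)$ for a Brownian motion $B$, with the seed known at time 0. Write $[M]$ for quadratic variation. We use the standard bound
$$\Pr(\sup|M|\ge x,\ [M]\le w)\le2e^{-x^2/(2w)}\tag{3}$$
for continuous martingales starting at 0.

*Likelihood ratios.* For each context $y$ and vector $\phi$ of codebook $c$, define $h_{y,\phi}$ as follows. It starts at 0. During $[n-1,n]$ it satisfies $dh_{y,\phi}=\langle g_n,\phi\rangle\,dB$ if $y^{(n)}=y$, and is constant otherwise. Flatness gives $[h_{y,\phi}]\le T^{-22}$. Set
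$$F_{y,\phi}=e^{-[h_{y,\phi}]/2}\cosh h_{y,\phi},\qquad D_{y,\phi}=e^{-[h_{y,\phi}]/2}\sinh h_{y,\phi}.$$
By Itô's formula, $dF=D\,dh$.

For a prefix $v$ of $y$, the corresponding prefix of $p(y)$ depends only on $v$ and the shifts; call it $p(v)$. For $u,v\in\mathbb Z_a^t$, define the process
$$Z_{v,u}=\mathbb E_{\kappa,z}\Big[\prod_{y\text{ extending }v}F_{y,\phi_{c,p(y),z_y}}\ \Big|\ p(v)=u\Big].$$
Averaging the Gaussian likelihood ratio over the signs $\chi_y$ produces the factors $F$. Hence $Z_{\emptyset,\emptyset}(N)$ is the likelihood ratio of the two transcripts in the lemma.

*Factoring along a path.* Fix $v,u$ of length $t$ and a context $y$ extending $v$. Given $p(v)=u$, the pair $(p(y),z_y)$ is uniform on the set $E_u$ of pairs $(p,z)$ with $p$ extending $u$. This set has size $d_t=sa^{\tau-t}$.

Conditioning on $p(y)=p$ fixes exactly the shifts along the path to $y$. It therefore determines $p(v')$ for every sibling $v'$ of a node on that path, and the subtrees at these siblings remain independent. Thus
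$$Z_{v,u}=\frac1{d_t}\sum_{(p,z)\in E_u}W_{y,p}\,F_{y,\phi_{c,p,z}},$$
where $W_{y,p}$ is the product of the $(a-1)(\tau-t)\le aT$ processes $Z_{v',p(v')}$ for the siblings at depths greater than $t$. This product does not involve context $y$. In a round with $y^{(n)}=y$, it follows that
$$dZ_{v,u}=\frac1{d_t}\langle g_n,M_y\rangle\,dB,\qquad M_y=\sum_{(p,z)\in E_u}W_{y,p}\,D_{y,\phi_{c,p,z}}\,\phi_{c,p,z}.\tag{4}$$
In rounds whose context does not extend $v$, the process $Z_{v,u}$ is constant.

Processes belonging to different contexts never move at the same time. So $Z_{v,u}$ and the coordinates of $M_y$ are finite linear combinations of exponential martingales with bounded integrands. In particular, they are martingales, with $Z_{v,u}(0)=1$ and $M_y(0)=0$.

*Stopping.* Let $\zeta$ be the first time at which some $|h_{y,\phi}|$ reaches $T^{-10}$ or some $|Z_{v,u}-1|$ reaches $1/(aT)$. Set $\zeta=N$ if this never happens. Up to $\zeta$, we have $|D|\le2T^{-10}$ and $0\le W\le(1+1/(aT))^{aT}<3$. So the $d_t$ orthonormal coordinates of $M_y$ are bounded by $6T^{-10}$.

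By (4),
$$[Z_{v,u}](\zeta)\le\frac1{d_t^2}\sum_{y\text{ extending }v}\ \int_0^1\sum_{n:\,y^{(n)}=y}\big\langle g_n,M_y((n-1+r)\wedge\zeta)\big\rangle^2\,dr .$$
For each $y$ and $r$, apply Lemma 3 with $q=T^2$ and $\lambda=sT^7$. Here $g_n$ is projected onto the $d_t$ coordinates, and is replaced by 0 if $y^{(n)}\ne y$. Since $1+\log_2N\le T^2$, Minkowski's inequality yields
$$\big\|[Z_{v,u}](\zeta)\big\|_{L^{q/2}}\le\frac{a^{\tau-t}}{d_t^2}\cdot sT^7\cdot d_t\cdot T^4\cdot36T^{-20}\cdot T^4=36\,T^{-5}.$$
The number of contexts below $v$ has cancelled, so the bound is the same at every depth.

By Markov's inequality, $[Z_{v,u}](\zeta)>144T^{-5}$ has probability at most $2^{-T^2}$. By (3), the probability that $Z_{v,u}$ reaches its threshold by time $\zeta$ is at most $2^{-T^2}+2e^{-T^3/(288a^2)}$. For each $h_{y,\phi}$, the corresponding probability is at most $2e^{-T^2/2}$.

There are $2^{O(T)}$ processes, so with probability $1-o(1)$ no threshold is ever reached. The total variation distance is therefore
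$$\mathbb E\,(1-Z_{\emptyset,\emptyset}(N))_+\le1/(aT)+o(1).\qquad\square$$

**PROOF OF PROPOSITION 1.** For large $T$, the number $N$ of Section 3.2 exceeds the stated bound. It suffices to rule out algorithms that use $N$ interactions.

*Simulation.* Given $Y$ from (2), clip $Y/T$ to $[-1,1]$ and draw $r\in\{0,1\}$ so that $2r-1$ has this mean. With probability $1-o(1)$, all $|G_{y,l}|\le T$. Condition on such masks and on the model. Then $Y/T$ is Gaussian with standard deviation $1/T$. Its mean is within $2^{-T^2}$ of (1) and has absolute value at most $3/4$, so clipping changes the mean by $e^{-\Omega(T^2)}$. Coupling the $N\le2^{O(T)}$ rounds shows that the Gaussian game simulates the domain within total variation $o(1)$.

*Indistinguishability.* Run the algorithm through this simulation. Let $P_c$ be the law of the transcript, including the seed, for a random planted model with codebook $c$. Let $Q$ be its law for a random null model. By Lemmas 2 and 4, the halted versions of $P_c$ and $Q$ are within $o(1)$. Halted and full transcripts agree unless halting occurs, so
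$$\mathrm{TV}(P_c,Q)\le o(1)+Q(\text{some live context exceeds }L\text{ rounds})+Q(\text{an arm of }c\text{ is used}).$$
The middle term is at most $Re^{-N/(3R)}=o(1)$ by the Chernoff bound. Because $Q$ does not depend on $c$, the last term averages to at most $N/K=1/T$. Therefore
$$\frac1K\sum_c\mathrm{TV}(P_c,Q)=o(1).\tag{5}$$

*Estimators.* Let $\rho=Rs/X\ge1/4$ be the probability of a live interaction. By (1), every null model has $V^*\le\frac12+16\epsilon\rho T^{-2}$.

In a planted model, consider the arm $(c,p(y),z_y)$ in context $y$. Its inner product with $\theta_y$ is $\chi_y$, while every other arm of $c$ has inner product 0. Let $\gamma$ be the fraction of contexts with $\chi_y=1$. Choosing that arm in these contexts, and another arm of $c$ elsewhere, shows that
$$V^*\ge\tfrac12+16\epsilon\rho(\gamma-T^{-2}).$$
With probability $1-o(1)$ over the signs, $\gamma\ge0.49$. The sum in the proof of Lemma 1 is below $0.43$, so in fact $\rho\ge0.57/2=0.285$. Hence $16\rho\gamma\ge2.2$ on this event, and the optimal value exceeds that of every null model by more than $2\epsilon$. Thresholding the output of an $\epsilon$-estimator would distinguish each $P_c$ from $Q$ with advantage $1/3-o(1)$, contradicting (5).

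*Planners.* Let $\pi(c)$ be the probability that a policy $\pi$ chooses an arm of $c$, given a live interaction. It does not depend on the model, and $\sum_c\pi(c)=1$. In a planted model with codebook $c$, Lemma 1(i) and (1) give
$$V^\pi\le\tfrac12+16\epsilon\rho(\pi(c)+o(1)).$$
If $\gamma\ge0.49$ and $\pi(c)<1/5$, the loss is at least $16\epsilon\cdot0.285\cdot(0.29-o(1))>\epsilon$. So under $P_c$, an $\epsilon$-planner outputs a policy with $\pi(c)\ge1/5$ with probability at least $2/3-o(1)$. Any policy satisfies this for at most five codebooks. Under $Q$, the probability of this event therefore averages to at most $5/K$ over $c$. This again contradicts (5). □

**PROOF OF COROLLARY 1.** Use the construction with horizon $T'=\lfloor(1-\eta/2)T\rfloor$, and insert $T-T'$ steps before the last one. During these steps $j$ is idle and $i$ spells out its arm, learning nothing new. There are $2^{O(T)}$ arms, so $2^{O(1/\eta)}$ actions suffice. Unused spellings denote a fixed arm. For large $T$, the bound of Proposition 1 at horizon $T'$ exceeds the claimed bound. □

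**PROOF OF PROPOSITION 2.** Let $h$ range over $i$'s complete histories, of which there are at most $e^\Lambda$. Under a mixed policy $\pi$, history $h$ has probability $\pi(h)q(h)$, where $\pi(h)$ is $i$'s realization weight and $0\le q(h)\le1$.

Summing over $j$'s paths gives $q(h)=\langle\psi(h),\vartheta\rangle$. Here $\psi(h)$ is known, and $\vartheta$ lists $j$'s realization weights on its $d\le(a\omega)^T$ paths. Discard histories with $\psi(h)=0$ and work in the span of the remaining vectors.

Suppose that we know a positive function $g\ge q$ with $\sum_h\pi(h)g(h)\le G$ for all $\pi$. Define
$$F_\pi=\sum_h\pi(h)\psi(h)\psi(h)^\top/g(h).$$
Let $\nu$ maximize $\det F_\pi$ over mixed policies. The uniform policy gives a positive determinant. Differentiating $\log\det$ at $\nu$ shows that $\mathrm{tr}(F_\nu^{-1}F_\pi)\le d$ for all $\pi$.

If $h'$ is obtained by playing $\nu$, then $\psi(h)^\top F_\nu^{-1}\psi(h')/g(h')$ has mean $q(h)$. Since $q\le g$, its second moment is at most $w(h)=\psi(h)^\top F_\nu^{-1}\psi(h)$. Let $\hat q(h)$ be the median of $O(\Lambda)$ averages of $n$ samples each. By the Chebyshev and Hoeffding inequalities, except with probability $e^{-10\Lambda}$,
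$$|\hat q(h)-q(h)|\le \delta(h):=2\sqrt{w(h)/n}\qquad\text{for all }h.$$
By Cauchy–Schwarz, every $\pi$ satisfies
$$\sum_h\pi(h)\delta(h)\le2\sqrt{G\,\mathrm{tr}(F_\nu^{-1}F_\pi)/n}\le2\sqrt{Gd/n}.$$

With $n=36d$, the function $g'=\hat q+2\delta$ satisfies $q<g'\le q+3\delta$. It can therefore replace $g$, with $G'=1+\sqrt G$. Starting from $g=1$ and $G=e^\Lambda$, we reach $G\le4$ in $O(\log\Lambda)$ stages.

A final stage with $n=\lceil64d/\epsilon^2\rceil$ gives $\sum_h\pi(h)|\hat q(h)-q(h)|\le\epsilon/2$ for all $\pi$. The reward is a known function of $h$ in $[0,1]$, so every value is estimated within $\epsilon/2$. Output the policy with the largest estimate, together with that estimate. □
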